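# Distinct trial thresholds for signal and noise correlations in a model of two-photon calcium imaging

Claude

*Autonomous unpublished manuscript*

**Abstract** Signal and noise correlations are usually separated by repeating a stimulus. We determine how many repeats this requires in the Bernoulli-logistic imaging model of Rupasinghe et al. (2021), when the stimulus-locked drive is independent across frames and has an unknown distribution. Consider two neurons whose noise correlation is bounded away from $0$ and $\pm1$ and whose firing probabilities fill a fixed rectangle. With $L$ trials of unlimited duration, the minimax error of the noise correlation is $\exp(-\Theta(L^{3/2}\log L))$. With $T$ frames per trial, the error can decay as a power of $T$ if and only if $L\gtrsim(\log T/\log\log T)^{2/3}$. For the signal correlation the threshold is higher, namely $L\gtrsim\log T$. For any number of positively correlated neurons, any stationarity window, and any bounded drive with a density bounded below on some cube, no finite number of trials identifies either covariance matrix.

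## Introduction

Two neurons can be correlated because they follow the same stimulus or because they share trial-to-trial variability. Latent variable models separate these contributions before the spiking non-linearity distorts them (*Lyamzin et al., 2015*; *Vinci et al., 2016*). *Rupasinghe et al., 2021* brought this approach to calcium imaging, with the aim of working from few trials. Their performance bounds assume a scalar stimulus that enters linearly. One of their simulations suggests more: a misspecified stimulus model degrades the signal correlations but spares the noise correlations.

How far can guarantees be extended if the stimulus model is dropped? Every frame then has its own unknown drive, which is seen only $L$ times. This is an incidental parameter problem (*Neyman and Scott, 1948*). In related binary panel models, point identification can fail (*Chamberlain, 2010*), and exact nuisance-free moment conditions exist in special cases (*Bonhomme, 2012*). Bounds on average effects can shrink exponentially in the number of repeats (*Chernozhukov et al., 2013*). *Dhaene and Weidner, 2023* construct approximate moment conditions and conjecture that they reduce the bias to any fixed polynomial order.

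Here we show that the unavoidable error in the noise correlation is positive, that it is smaller than any exponential in $L$, and that its exponent is of order exactly $L^{3/2}\log L$. The signal correlation meets a different obstruction. Consequently, there is a range of trial counts in which the signal can be removed with polynomial accuracy although its correlation cannot be estimated with polynomial accuracy.

The main tool is a sharp estimate of how small a polynomial and its derivatives can be on a particular transcendental surface in $\mathbb C^3$. Sharp estimates for graphs of entire functions in $\mathbb C^2$ are due to *Coman and Poletsky, 2007*, from whom we take the idea of interpolating over many preimages of one point. See *Brudnyi, 2018* for higher-dimensional submanifolds.

## Results

We first specify the model and the risks. We then give the bounds for noise correlations, the bounds for signal correlations, and a non-identifiability result for larger ensembles.

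### Signal and noise correlations under an unknown drive

For frames $t\le T$, trials $l\le L$ and neurons $j$, let

$$
\mathbf y_{t,l}=\mathbf A\mathbf z_{t,l}+\mathbf w_{t,l},\qquad
\mathbf z_{t,l}=\alpha\mathbf z_{t-1,l}+\mathbf n_{t,l},\qquad
n^{(j)}_{t,l}\sim\mathrm{Bernoulli}\big(\phi(m_t^{(j)}+x_{t,l}^{(j)})\big). \tag{1}
$$

Here $\phi(x)=1/(1+e^{-x})$ and $\mathbf z_{0,l}=0$. The variables $\mathbf x_{t,l}\sim\mathcal N(0,\Sigma)$ and $\mathbf w_{t,l}\sim\mathcal N(0,\Sigma_w)$ are all independent, and the spikes are conditionally independent. The invertible matrix $\mathbf A$ and the parameters $\alpha,\Sigma_w$ are known. Only the fluorescence $\mathbf y$ is observed.

The drive $m_t$ is shared by all trials. Equation 1 is the forward model of *Rupasinghe et al., 2021* with one stimulus coefficient per frame, as arises when their integration window spans the trial.

For two neurons, the firing and coincidence probabilities are

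$$
F_j(m)=\mathbb E\,\phi(m_j+x_j)\quad(j=1,2),\qquad F_3(m)=\mathbb E\,\phi(m_1+x_1)\phi(m_2+x_2).
$$

For each $\Sigma$, the map $m\mapsto p=(F_1,F_2)$ is a diffeomorphism of $\mathbb R^2$ onto $(0,1)^2$. We make the following assumptions.

*Assumption (1).* The matrix $\Sigma$ belongs to a fixed compact set $\mathcal S$, with non-empty interior, of positive definite $2\times2$ matrices with $\Sigma_{12}\ne0$.

*Assumption (2).* The drives are i.i.d. across frames and independent of $\mathbf x$ and $\mathbf w$. The law $\mu$ of $p$ is supported on a fixed closed rectangle $\Omega\subset(0,1)^2$ of positive area. It satisfies $\mu\ge\gamma\lambda$, where $\lambda$ is the uniform law on $\Omega$ and $\gamma\in(0,1)$ is fixed.

The noise correlation is $\rho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$. The signal correlation is the correlation between $m_t^{(1)}$ and $m_t^{(2)}$. Let $\mathcal R_{\rm noise}$ and $\mathcal R_{\rm signal}$ be their minimax mean absolute errors over all admissible $(\Sigma,\mu)$, and put

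$$\Lambda(L)=L^{3/2}\log L .$$

Positive constants $c,C$ depend only on $\mathcal S,\Omega,\gamma,\mathbf A,\alpha,\Sigma_w$ and may change between occurrences.

### Trial requirements for noise correlations

**Theorem 1** (Noise correlation). *Under Assumptions (1–2), for all $T,L\ge1$,*

$$
c\left(\frac1{\sqrt{TL}}+e^{-C\Lambda(L)}\right)\le \mathcal R_{\rm noise}\le C\left(T^{-c}+e^{-c\Lambda(L)}\right).
$$

*Moreover, there are two admissible models whose noise correlations differ by at least $ce^{-C\Lambda(L)}$ and whose spikes and fluorescence have the same law for every $T$.*

*Proof.* See Appendices 1 and 2. ∎

### Trial requirements for signal correlations

**Theorem 2** (Signal correlation). *Under Assumptions (1–2), for all $T,L\ge1$,*

$$
c\exp\left(-CL-\frac{C\log T}{\log\big(e+(\log T)/L\big)}\right)\le\mathcal R_{\rm signal}\le C\left(T^{-c}+e^{-cL}\right).
$$

*The lower bound holds even if $\Sigma$ is known and the spikes are observed.*

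*Proof.* See Appendix 3. ∎

Let $T\to\infty$ with $L=L(T)$. Call a risk *polynomially small* if it is $O(T^{-\epsilon})$ for some $\epsilon>0$.

**Corollary** (Distinct thresholds). *Under Assumptions (1–2), $\mathcal R_{\rm noise}$ is polynomially small if and only if*

$$\liminf\frac{L}{(\log T/\log\log T)^{2/3}}>0,$$

*and $\mathcal R_{\rm signal}$ is polynomially small if and only if $\liminf L/\log T>0$.*

*Proof.* By Theorem 1, the first property is equivalent to $\liminf\Lambda(L)/\log T>0$. For the second, the upper bound in Theorem 2 gives sufficiency. Its lower bound is $T^{-o(1)}$ along any subsequence on which $L=o(\log T)$. ∎

### Larger ensembles and longer windows

*Rupasinghe et al., 2021* analyze latent processes that are constant over windows of $W$ frames. Neither such windows nor additional neurons restore identifiability.

**Theorem 3** (No finite number of trials suffices). *Consider Equation 1 for $N$ neurons, with the drive and latent noise constant within windows of $W$ frames and i.i.d. across windows. Let $\Sigma$ be positive definite with positive entries. Let the drive law $G$ have compact support and dominate a positive multiple of Lebesgue measure on some cube.*

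*For every $L$ there is $\epsilon>0$ with the following property. For all symmetric matrices $\Sigma'$ and $\Sigma_s'$ within $\epsilon$ of $\Sigma$ and $\mathrm{cov}(G)$, respectively, there is a drive law $G'$ with covariance $\Sigma_s'$ such that $(\Sigma',G')$ and $(\Sigma,G)$ give the same law of the recording, whatever its duration.*

*Proof.* See Appendix 4. ∎

#### Remark 1: Origin of the exponent 3/2

Each $\Sigma$ confines $F=(F_1,F_2,F_3)$ to a surface. With $L$ trials one can estimate the averages of about $L^3/6$ monomials in $F$. Vanishing to order $n$ along a surface imposes about $n^2/2$ conditions, so $n\asymp L^{3/2}$ is attainable. The work lies in showing that no polynomial does much better, and that very small polynomials can distinguish neighboring surfaces.

#### Remark 2: Why the signal is harder

The noise correlation depends only on which surface contains $F$. The signal correlation also depends on the coordinates $m$ along that surface. The parametrization by $m$ has singular points in $\mathbb C^2$, which limit how well $m$ can be recovered from polynomials in $F$.

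#### Remark 3: Role of the link

For Poisson spikes with an exponential link, two trials identify $\Sigma$. In that model $e^{\Sigma_{ij}}$ is the ratio of the within-trial second factorial moment to the across-trial second moment. The ambiguity in Theorems 1 and 3 therefore depends on the Bernoulli-logistic specification.

## Discussion

Without a stimulus model, no estimator recovers the noise correlation consistently over our class from a fixed number of trials. Sampling errors of order $(TL)^{-1/2}$ thus cannot be guaranteed for every $T$ and $L$, even from noiseless spikes. However, the additional error decays faster than exponentially in $L$, and the trial threshold for noise correlations is lower than that for signal correlations. This asymmetry is consistent with the simulation of *Rupasinghe et al., 2021*, although we do not analyze their algorithm.

The results have several limitations.

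- The thresholds and the exponent $\Lambda(L)$ are sharp up to constants, but the constants are not explicit. They do not prescribe a trial count for a given experiment.
- We do not determine the best power of $T$, or the exact signal correlation risk below its threshold.
- Theorems 1 and 2 concern pairs of neurons with $W=1$. Theorem 3 is qualitative.
- Temporal smoothness of the drive, or frames known to be stimulus-free, would supply information that Assumption (2) excludes.

## Materials and methods

### Reduction to polynomial moments

Write the surface as a graph, $F_3=K_\Sigma(F_1,F_2)$. The function $K_\Sigma(p)$ is jointly real-analytic in $(\Sigma,p)$.

Let $\mathcal P_L$ be the real polynomials $P(p_1,p_2,u)$ of degree at most $L$. For any polynomial, $\|P\|$ denotes the sum of the absolute values of its coefficients. Put

$$
P_\Sigma(p)=P(p,K_\Sigma(p)),\qquad P^{[j]}=\partial_u^jP/j!,\qquad M_{\Sigma,\mu}(P)=\int P_\Sigma\,d\mu .
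$$

For $P\in\mathcal P_L$ we have $\|P^{[j]}\|\le2^L\|P\|$. We write $\|\cdot\|_s$ for the $L^s(\lambda)$ norm and $|\cdot|$ for the maximum norm of a vector or matrix. The preimage of $\Omega$ in the variable $m$ is a rectangle inside a fixed set $\{|m|\le r_0\}$, $r_0\ge1$. The Jacobian of this change of variables is bounded above and below, uniformly over $\mathcal S$.

The probability of a spike pattern in one frame, across all trials, is $M_{\Sigma,\mu}(P)$, where $P$ is a product of $L$ factors taken from

$$u,\qquad p_1-u,\qquad p_2-u,\qquad 1-p_1-p_2+u. \tag{2}$$

The norms of these products sum to at most $9^L$. In particular, the values of $M_{\Sigma,\mu}$ on $\mathcal P_L$ determine the law of the recording. For two models, let $d_L$ be the largest difference between their moments over monomials of degree at most $L$.

### A moment estimator from fluorescence

Set $\mathbf y_{0,l}=0$ and $\tilde{\mathbf n}_{t,l}=\mathbf A^{-1}(\mathbf y_{t,l}-\alpha\mathbf y_{t-1,l})$. This equals $\mathbf n_{t,l}$ plus independent centered Gaussian noise of known covariance $\Gamma_t$. Given the drive, the vectors

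$$\big(\tilde n^{(1)}_{t,l},\ \tilde n^{(2)}_{t,l},\ \tilde n^{(1)}_{t,l}\tilde n^{(2)}_{t,l}-(\Gamma_t)_{12}\big)$$

are independent across trials, with mean $F(m_t)$ and bounded second moments.

To estimate a monomial of degree at most $\ell\le L$, multiply the corresponding coordinates from distinct trials and average over frames. This estimate is unbiased. Summands two or more frames apart are independent, so its variance is at most $C^\ell/T$.

Take $\ell=\min\{L,1+\lfloor c_0\log T\rfloor\}$ with $c_0$ small. The largest error over the $O(\ell^3)$ monomials then has expectation at most $CT^{-1/4}$. Choose an admissible $(\hat\Sigma,\hat\mu)$ that minimizes the largest discrepancy from the estimated moments, to within $1/T$. Selecting from a countable dense family makes this choice measurable. The fitted and true models satisfy

$$\mathbb E\,d_\ell\le CT^{-1/4}. \tag{3}$$

We estimate both correlations by those of the fitted model.

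### Standard facts used in the proofs

**(F1)** On a fixed rectangle, a bivariate polynomial $q$ of degree at most $n$, $n\ge1$, satisfies $\|q\|\le C^n\|q\|_{L^1}$ and $\|q\|_{L^\infty}\le Cn^4\|q\|_{L^1}$. Both follow from the Legendre expansion, uniformly over our rectangles.

**(F2)** If $f$ is holomorphic and bounded by $B$ on a fixed complex neighborhood of $\Omega$, its Chebyshev truncation $q$ of total degree $n\ge1$ satisfies $\|f-q\|_\infty\le CBe^{-cn}$ and $\|q\|\le BC^n$.

**(F3)** If a smooth real function satisfies $|f^{(j)}|\ge1$ on an interval, with $j\ge1$, then $\{|f|\le\tau\}$ has length at most $C_j\tau^{1/j}$ (*Carbery et al., 1999*).

**(F4)** If the data laws of two models are within total variation $1/2$, the minimax absolute error of a parameter is at least a universal constant times the difference between its two values (*Tsybakov, 2009*, Chapter 2).

## Appendix 1

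### Polynomials on the coincidence surface

All estimates here are uniform over $\Sigma\in\mathcal S$. Let $Q(x)=x^\top\Sigma^{-1}x/2$, and let $g$ be the $\mathcal N(0,\Sigma)$ density. For real $\xi,\eta$,

$$|g(\xi+i\eta)|=g(\xi)e^{Q(\eta)}.$$

Each $F_j$ is a Gaussian convolution of a function bounded by one. It is therefore entire, with $|F_j(m)|\le e^{C_0|m|^2}$.

For $P\in\mathcal P_L$, let $f=P\circ F$, and let $f_n$ be its Taylor polynomial of total degree $n$ at the origin. Cauchy's estimate for the homogeneous parts gives

$$\sup_{|m|\le r}|f-f_n|\le\|P\|\,e^{C_0LR^2}(r/R)^n\qquad(R\ge2r). \tag{4}$$

**Lemma 1.** *For large $L$ there is $P\in\mathcal P_L$ with $\|P\|=1$ and $\|P_\Sigma\|_\infty\le e^{-\Lambda(L)/10}$.*

*Proof.* We use the classical auxiliary polynomial construction. Let $n=\lfloor L^{3/2}/2\rfloor$. Since $\binom{n+2}2<\binom{L+3}3$ for large $L$, some $P$ of norm one has $f_n=0$. Equation 4 with $r=r_0$ and $R=L^{1/4}$ gives the bound $\exp(-\Lambda(L)/8+O(L^{3/2}))$. ∎

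For the converse, we pass to a distant complex region in which the surface has many sheets.

**Lemma 2.** *There is a fixed bidisc $\mathbb D$ about $(1,1)$ such that, for every large $a$, the set $F(\{|m|\le C\sqrt a\})$ contains*

$$\big(e^{a\zeta_1},e^{a\zeta_2},e^{a\psi_a(\zeta)}\big),\qquad\zeta\in\mathbb D.$$

*Here $\psi_a$ is holomorphic and, as $a\to\infty$, converges uniformly to*

$$\psi(\zeta)=\frac{\zeta_1+\zeta_2-2\rho\sqrt{\zeta_1\zeta_2}}{1-\rho^2}.$$

*Proof.* Put $R=\sqrt{2a}$, $\sigma_j=\sqrt{\Sigma_{jj}}$ and $\mathbf 1=(1,1)$. Both entries of $\nabla Q(\sigma)=(1+\rho)^{-1}(1/\sigma_1,1/\sigma_2)$ are positive. Hence, for some $\kappa>0$, both partial derivatives of $Q$ exceed $cR$ at real points within $2\kappa R$ of $R\sigma$.

Let $m=\xi+i\eta=iR(\sigma_1v_1,\sigma_2v_2)$ with $|v-\mathbf 1|\le\epsilon$. For small $\epsilon$, we have $|\eta-R\sigma|\le\kappa R$ and $|\xi|\le C\epsilon R$. In

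$$F_3(m)=\int_{\mathbb R^2}\phi(x_1)\phi(x_2)g(m-x)\,dx,$$

raise each contour to height $H$, the largest multiple of $2\pi$ not exceeding $\kappa R$. On the new lines $|\phi|\le1$. The poles crossed are $i\pi,3i\pi,\dots$, each with residue one. For $x=s+ih$ with $h\in[\pi,H]^2$,

$$|g(m-x)|\le g(\xi-s)\,e^{Q(\eta-\pi\mathbf 1)}\,e^{-cR(h_1+h_2-2\pi)}.$$

Relative to the double residue at $i\pi\mathbf 1$, the other double residues therefore contribute $O(e^{-cR})$ in total. There are $O(R)$ terms containing a line integral, each of relative size at most $Ce^{Q(\xi)-cR(H-\pi)}$. These are negligible once $\epsilon$ is small, because $Q(\xi)\le C\epsilon^2R^2$. Thus

$$F_3(m)=(2\pi i)^2g(m-i\pi\mathbf 1)(1+o(1)).$$

The same argument in one variable applies to $F_1$ and $F_2$. All three functions thus have holomorphic logarithms, and uniformly in $v$,

$$a^{-1}\log F\to\left(v_1^2,\ v_2^2,\ \frac{v_1^2+v_2^2-2\rho v_1v_2}{1-\rho^2}\right).$$

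By Rouché's theorem, $\zeta_j=a^{-1}\log F_j$ can be solved holomorphically for $v_j$ on a fixed disc about $1$, and $v_j\to\sqrt{\zeta_j}$. Substitution into $a^{-1}\log F_3$ defines $\psi_a$. ∎

**Lemma 3.** *There is $C_1$ such that, for all $k\ge1$, $L\ge\max\{k,2\}$ and $P\in\mathcal P_L$,*

$$\max_{0\le j<k}\|P^{[j]}_\Sigma\|_1\ge e^{-C_1\Lambda(L)/\sqrt k}\,\|P\|.$$

*Proof.* Normalize $\|P\|=1$. Let $s=\lceil\sqrt{(L+1)/k}\,\rceil$, so that $L<ks^2\le8L$. Let $a=\beta s$ for a large constant $\beta$. No constant below depends on $k$.

*Step 1: Separating the sheets.* For $\nu\in\{0,\dots,s-1\}^2$, put

$$E_\nu(\zeta)=a\psi_a(\zeta+2\pi i\nu/a).$$

The shifts have size at most $2\pi/\beta$. By Lemma 2, the $s^2$ values $u_\nu=e^{E_\nu(\zeta)}$ give points of the surface over the same $p=(e^{a\zeta_1},e^{a\zeta_2})$.

Consider the segment $\zeta(\tau)=(1+e^{i\pi/4}\tau,1)$, $0\le\tau\le\tau_0$. For $\nu\ne\nu'$, let $\chi(\tau)=\operatorname{Re}(E_\nu-E_{\nu'})(\zeta(\tau))$ and $\omega=(\nu-\nu')/|\nu-\nu'|$. Integrating the gradient between the two shifts gives

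$$\chi^{(j)}(\tau)=2\pi|\nu-\nu'|\left\{\operatorname{Re}(ie^{ij\pi/4})\,\partial_1^j\partial_\omega\psi(1,1)+\text{error}\right\},\qquad j=1,2.$$

The error is uniformly as small as desired when $\tau_0$ and $1/\beta$ are small. The two real prefactors are $-1/\sqrt2$ and $-1$, and

$$
(\partial_1\partial_\omega\psi,\ \partial_1^2\partial_\omega\psi)(1,1)=\frac{-2\rho}{1-\rho^2}\left(\frac{\omega_2-\omega_1}4,\ \frac{3\omega_1-\omega_2}8\right).
$$

This vector is bounded away from zero. Hence either $|\chi'|\ge c$ on the whole segment or $|\chi''|\ge c$ on the whole segment.

By (F3), $\{|\chi|\le a^{-10}\}$ has length at most $Ca^{-5}$. There are at most $a^4$ pairs, so for large $\beta$ there is a point $\zeta^*$ at which all the numbers $\operatorname{Re}E_\nu$ differ by at least $a^{-10}$. Since $|\nabla E_\nu|\le Ca$, half of this separation persists on $|\zeta-\zeta^*|\le a^{-12}$. On that bidisc,

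$$|u_\nu|\le e^{Ca},\qquad|u_\nu-u_{\nu'}|\ge e^{-Ca}.$$

The corresponding values of $p$ cover a bidisc of radius at least $e^{-Ca}$ whose center has size at most $e^{Ca}$.

*Step 2: Interpolating.* Let $r=C\sqrt a\ge1$ be the radius in Lemma 2, and put

$$B=\max_{j<k}\ \sup_{|m|\le r}|P^{[j]}\circ F|.$$

For each $p$ just obtained, $P(p,\cdot)$ equals its Hermite interpolant at the nodes $u_\nu$, each taken $k$ times. Its divided differences of order $j$ are at most $(2e^{Ca})^jB$. The Newton basis polynomial of degree $j$ has norm at most $(1+e^{Ca})^j$. Thus the coefficients of $P(p,\cdot)$ are at most $e^{CaL}B$.

These coefficients are polynomials of degree at most $L$ in $p$. Cauchy's estimates on the bidisc, followed by re-expansion at the origin, give

$$1=\|P\|\le e^{C_2aL}B.$$

*Step 3: Returning to real drives.* Let $f=P^{[j]}\circ F$ attain $B$. For $\theta\ge2r_0$, put $Z=2^Le^{C_0L\theta^2r^2}$. Equation 4 with $R=\theta r$ and (F1) give, for some $C_3\ge1$,

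$$
B\le r^n\|f_n\|+Z\theta^{-n},\qquad
\|f_n\|\le C_3^n\left(\|P^{[j]}_\Sigma\|_1+Z\Big(\frac{r_0}{\theta r}\Big)^n\right).
$$

Choose $\theta=2C_3r_0$. Then

$$e^{-C_2aL}\le(C_3r)^n\|P^{[j]}_\Sigma\|_1+e^{CaL}2^{-n}.$$

With $n=\lceil C_4aL\rceil$ and $C_4$ large, the last term is at most half the left side. Hence $\|P^{[j]}_\Sigma\|_1\ge e^{-CaL\log a}$. Since $a\le C\sqrt{L/k}$, the lemma follows. ∎

## Appendix 2

### Proof of Theorem 1

#### Constructing indistinguishable models

We may assume $L\ge2$, since discarding a trial preserves equality of laws. Fix $\Sigma$ in the interior of $\mathcal S$. Obtain $\Sigma'$ by adding a small $\delta>0$ to its off-diagonal entries. Lemma 3 with $k=1$ gives, for $P\in\mathcal P_L$,

$$
\left|\int(P_\Sigma-P_{\Sigma'})\,d\lambda\right|\le CL\delta\|P\|\le CL\delta\,e^{C_1\Lambda(L)}\|P_{\Sigma'}\|_1 .
$$

Choose $\delta=ce^{-C\Lambda(L)}$ so that the factor in front of $\|P_{\Sigma'}\|_1$ is at most $1-\gamma$. By the Hahn–Banach theorem, there is $v$ with $\|v\|_\infty\le1-\gamma$ and

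$$\int P_{\Sigma'}\,v\,d\lambda=\int(P_\Sigma-P_{\Sigma'})\,d\lambda\qquad(P\in\mathcal P_L).$$

Taking $P=1$ shows that $\mu'=(1+v)\lambda$ is an admissible probability measure. By Equation 2, $(\Sigma,\lambda)$ and $(\Sigma',\mu')$ give identical laws of the recording. Their noise correlations differ by at least $c\delta$.

For the sampling term, compare $(\Sigma,\lambda)$ with $(\Sigma',\lambda)$, now with $\delta=c/\sqrt{TL}$. The drive laws agree because the diagonals agree. The Kullback–Leibler divergence is at most that of the latent Gaussian variables, which is $O(TL\delta^2)$. Pinsker's inequality and (F4) complete the lower bound.

#### Controlling the gap between two surfaces

For distinct $\Sigma,\Sigma'\in\mathcal S$, write

$$\delta=|\Sigma'-\Sigma|,\qquad h=(K_{\Sigma'}-K_\Sigma)/\delta .$$

By analyticity and compactness, $K_\Sigma$ and $h$ are holomorphic and uniformly bounded on a fixed complex neighborhood $U$ of $\Omega$.

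**Lemma 4.** *Uniformly in $\Sigma\ne\Sigma'$, we have $\lambda\{|h|\le\tau\}\le C\tau^c$.*

*Proof.* The closure of this family of functions is compact under locally uniform convergence on $U$. Its only additional members are directional derivatives of $K_\Sigma$ with respect to $\Sigma$, in unit directions. We first show that no member vanishes identically.

Put $X_j=e^{m_j+\Sigma_{jj}/2}$. Since lognormal variables have all moments, $F$ is smooth up to $X_j=0$, jointly with $\Sigma$. Expanding $\phi$ gives

$$F_j=X_j-e^{\Sigma_{jj}}X_j^2+O(X_j^3)\qquad(j=1,2),$$

$$F_3=e^{\Sigma_{12}}X_1X_2-e^{2\Sigma_{12}}X_1X_2\big(e^{\Sigma_{11}}X_1+e^{\Sigma_{22}}X_2\big)+O(|X|^4).$$

Thus $K$ is jointly smooth up to $p=0$, with

$$K_\Sigma(p)=e^{\Sigma_{12}}p_1p_2\Big\{1+(1-e^{\Sigma_{12}})\big(e^{\Sigma_{11}}p_1+e^{\Sigma_{22}}p_2\big)\Big\}+O(|p|^4).$$

Where $\Sigma_{12}\ne0$, the map from $\Sigma$ to these three Taylor coefficients is injective and has an invertible derivative. A member vanishing on $\Omega$ would vanish on $(0,1)^2$ by analyticity, contradicting one of these two properties.

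Consequently, for each member and each point of $\Omega$, some directional derivative in $p$, possibly of order zero, is non-zero. It stays bounded away from zero for nearby members and points. Apply (F3) along parallel lines and take a finite cover. ∎

We use the following consequence. Suppose $f$ is holomorphic and bounded by $e^{C\ell}$ on $U$, $j\ge0$ is bounded, and $\ell$ is large. Then

$$\|f\|_\infty\le\ell^{C}\|h^jf\|_1+e^{-c\ell^2}. \tag{5}$$

Indeed, (F2) at degree $\ell^2$ and (F1) give $\|f\|_\infty\le C\ell^8\|f\|_1+e^{-c\ell^2}$. Lemma 4 gives $\|f\|_1\le C\tau^c\|f\|_\infty+\tau^{-j}\|h^jf\|_1$. Take $\tau$ to be a large negative power of $\ell$ and absorb the term containing $\|f\|_\infty$.

#### Recovering the covariance from moments

**Lemma 5.** *Any two admissible models $(\Sigma,\mu)$ and $(\Sigma',\mu')$ satisfy*

$$|\Sigma-\Sigma'|\le C\big(d_L^{\,c}+e^{-c\Lambda(L)}\big).$$

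The idea is that, if the moments nearly agree, a polynomial that is small on one surface is small on the other. Translating the polynomial spreads this smallness over many parallel surfaces, which Lemma 3 forbids.

*Proof.* First suppose $\delta\ge\delta_0$ for a fixed $\delta_0>0$. By (F2), choose $q$ with $\|q-K_\Sigma\|_\infty\le\eta$, and with degree and norm bounded in terms of $\eta$. The moment of $(u-q)^2$ is at most $\eta^2$ in the first model. For small $\eta$, it is at least $\gamma(\delta_0\|h\|_2-\eta)^2$ in the second. Lemma 4 gives $\|h\|_2\ge c$, so a small fixed $\eta$ yields $d_L\ge c$ for all large $L$. For bounded $L$ the claim is trivial.

Now let $\delta$ be small. Fix an integer $k$ with $C_1/\sqrt k\le1/20$. Let $\ell$ be the least integer for which $\varepsilon:=e^{-\Lambda(\ell)/10}\le\delta^{4k}$. Since $\Lambda(\ell)/\Lambda(\ell-1)\to1$,

$$\delta^{6k}\le\varepsilon\le\delta^{4k}. \tag{6}$$

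If $L<2(5k+1)\ell$, this already gives $\delta\le e^{-c\Lambda(L)}$. Assume therefore that $L\ge2(5k+1)\ell$.

Take $P\in\mathcal P_\ell$ from Lemma 1, and put

$$b_j=P^{[j]}_\Sigma,\qquad B=\max_{0\le j\le5k}\delta^j\|b_j\|_\infty .$$

Each $b_j$ is bounded by $e^{C\ell}$ on $U$. Lemmas 1 and 3 give

$$\|b_0\|_\infty\le\varepsilon,\qquad B\ge\delta^k\varepsilon^{1/2}. \tag{7}$$

By (F2), choose $q$ of degree $\ell$ with $\|q-h\|_\infty\le Ce^{-c\ell}$ and $\|q\|\le e^{C\ell}$. For $\nu=0,\dots,5k$, define

$$P_\nu=\sum_{j=0}^{5k}(\nu\delta q)^jP^{[j]},\qquad f_\nu=\sum_{j=0}^{5k}(\nu\delta h)^jb_j .$$

Then $P_\nu^2\in\mathcal P_L$ and $\|P_\nu^2\|\le e^{C\ell}$. Taylor's formula in $u$ reads

$$P^{[j]}_{\Sigma'}=\sum_{n\ge j}\binom nj b_n(\delta h)^{n-j}.$$

Hence, uniformly on $\Omega$,

$$
\begin{aligned}
(P_\nu)_\Sigma&=f_\nu+O(e^{-c\ell}B),\\
(P_\nu)_{\Sigma'}&=\sum_{n\le5k}b_n\delta^n(\nu q+h)^n+O(e^{C\ell}\delta^{5k+1})
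=f_{\nu+1}+O\big(e^{-c\ell}B+e^{C\ell}\delta^{5k+1}\big),
\end{aligned}
$$

where the last equality is used for $\nu<5k$. Comparing the two moments of $P_\nu^2$ gives

$$\gamma\|(P_\nu)_{\Sigma'}\|_2^2\le\|(P_\nu)_\Sigma\|_\infty^2+e^{C\ell}d_L .$$

Put $\eta=e^{C\ell}(\delta^{5k+1}+\sqrt{d_L})+e^{-c\ell^2}$. Equation 5 with $j=0$ now yields

$$\|f_{\nu+1}\|_\infty\le\ell^C\big(\|f_\nu\|_\infty+e^{-c\ell}B+\eta\big).$$

Start from $f_0=b_0$ and iterate $5k$ times. Since $k$ is fixed, every $\|f_\nu\|_\infty$ is at most $\ell^C(\varepsilon+e^{-c\ell}B+\eta)$. Inverting the fixed Vandermonde matrix $(\nu^j)$ gives a bound of the same form for each $\delta^j\|h^jb_j\|_\infty$. Equation 5 then gives

$$B\le\ell^C(\varepsilon+e^{-c\ell}B+\eta).$$

For small $\delta$, the term containing $B$ on the right can be absorbed. Moreover, $e^{-c\ell^2}\le\varepsilon$, and every factor $e^{C\ell}$ is $\delta^{-o(1)}$. By Equation 6, both $\varepsilon$ and $\delta^{5k+1}$ are at most $\delta^{2k}\varepsilon^{1/2}$. Together with Equation 7, this gives

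$$\delta^k\varepsilon^{1/2}\le\delta^{-1/2}\big(3\delta^{2k}\varepsilon^{1/2}+\sqrt{d_L}\big).$$

Thus $\sqrt{d_L}\ge\tfrac12\delta^{k+1/2}\varepsilon^{1/2}\ge\delta^{4k+1}$, which proves the lemma. ∎

Finally, apply Lemma 5 to the true and fitted models, at the degree $\ell=\min\{L,1+\lfloor c_0\log T\rfloor\}$ used by the estimator. Equation 3 and Jensen's inequality give

$$\mathbb E|\hat\Sigma-\Sigma|\le C\big(T^{-c}+e^{-c\Lambda(L)}\big).$$

Since $\rho$ is Lipschitz on $\mathcal S$, Theorem 1 follows. ∎

## Appendix 3

### Proof of Theorem 2

#### Singular points of the parametrization

**Lemma 6.** *For each $\Sigma\in\mathcal S$, there are $m_1^*\in\mathbb C$ and infinitely many $m_2^*\in\mathbb C$ such that $\partial_1F(m_1^*,m_2^*)=0$.*

*Proof.* By Hadamard's theorem, an entire function of order at most two with finitely many zeros is a polynomial times the exponential of a quadratic. If it tends to zero at both ends of the real axis, it therefore decays there faster than every exponential.

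In each horizontal strip, dominated convergence gives

$$F_1'(m_1)\sim e^{\mp m_1+\Sigma_{11}/2}\qquad(\operatorname{Re}m_1\to\pm\infty). \tag{8}$$

Hence $F_1'$ has a zero $m_1^*$.

The function $f(m_2)=\partial_1F_3(m_1^*,m_2)$ is entire of order at most two. Along the real axis, it tends to $0$ at $-\infty$ and to $F_1'(m_1^*)=0$ at $+\infty$. For each $M\ge1$,

$$\phi(x)=\sum_{n=1}^{M-1}(-1)^{n-1}e^{nx}+O(e^{Mx})$$

uniformly on $\mathbb R$. Gaussian tilting therefore gives the asymptotic expansion

$$f(m_2)\sim\sum_{n\ge1}(-1)^{n-1}e^{n^2\Sigma_{22}/2}\,F_1'(m_1^*+n\Sigma_{12})\,e^{nm_2}\qquad(m_2\to-\infty).$$

Since $\Sigma_{12}\ne0$, Equation 8 shows that the coefficients are non-zero for large $n$. So $f$ does not decay faster than every exponential, and it must have infinitely many zeros. Finally, $\partial_1F_2$ vanishes identically. ∎

#### Bounding the risk from below

We use moment matching (as in *Cai and Low, 2011*), with a perturbation that imitates differentiation at a singular point.

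Fix $\Sigma\in\mathcal S$ and regard $\lambda$ as a law for $m$. Its two coordinates are independent, so its signal correlation is zero. Let $\bar m_2$ be the mean of $m_2$. Choose $m^*$ in Lemma 6 with $m_2^*\ne\bar m_2$, and define

$$\mathcal D(f)=\operatorname{Re}\frac{\partial_1f(m^*)}{m_2^*-\bar m_2}.$$

Let $n\ge2$. By (F1), $|\mathcal D(q)|\le C^n\|q\|_1$ for real polynomials $q(m)$ of degree at most $n$. Put $\epsilon=(1-\gamma)C^{-n}$. The Hahn–Banach theorem gives $v$ with $\|v\|_\infty\le1-\gamma$ and

$$\int qv\,d\lambda=\epsilon\,\mathcal D(q)\qquad(\deg q\le n).$$

We have $\mathcal D(1)=\mathcal D(m_2)=0$ and $\mathcal D(m_1(m_2-\bar m_2))=1$. Thus $\mu'=(1+v)\lambda$ is admissible and has signal covariance exactly $\epsilon$. Its signal correlation is at least $c\epsilon$.

For $P\in\mathcal P_L$ and $f=P\circ F$, the chain rule gives $\mathcal D(f)=0$. With $f_n$ the Taylor polynomial of $f$,

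$$\int fv\,d\lambda=\int(f-f_n)v\,d\lambda-\epsilon\,\mathcal D(f-f_n).$$

Apply Equation 4 and Cauchy's derivative estimate with $r=r_0+|m^*|+1$ and $R=\sqrt{n/L}$. When $n\ge4r^2L$, this bounds the integral by $\|P\|(CL/n)^{n/2}$. Summing over the spike patterns in Equation 2 and over frames, the total variation between the two recordings is at most

$$T\,9^L(CL/n)^{n/2}\le T(C_5L/n)^{n/2}.$$

Let $x=(\log T)/L$ and $n=\lceil C_6L(1+x/\log(e+x))\rceil$. For large $C_6$, we have $n/(C_5L)\ge\sqrt{e+x}$, so

$$\frac n2\log\frac n{C_5L}\ge\frac{C_6}4(L+\log T)\ge\log(2T).$$

By (F4), $\mathcal R_{\rm signal}\ge c\epsilon$. This is the stated lower bound.

#### Bounding the risk from above

Each first or second moment of the drive is the $\mu$-integral of a function of $p$. These functions are Lipschitz in $\Sigma$, and holomorphic and bounded near $\Omega$. The drive variances are bounded below because $\mu\ge\gamma\lambda$. By (F2), the signal correlations of two admissible models therefore differ by at most

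$$C\big(|\Sigma-\Sigma'|+C^nd_\ell+e^{-cn}\big)\qquad(0\le n\le\ell).$$

Take $n=\min\{\ell,\lfloor c'\log(1/d_\ell)\rfloor\}$ with $c'$ small. By Lemma 5, the difference is at most $C(d_\ell^{\,c}+e^{-c\ell})$. Equation 3 and Jensen's inequality complete the proof. ∎

## Appendix 4

### Proof of Theorem 3

For $k\in\{0,\dots,W\}^N\setminus\{0\}$, define

$$H_k(m)=\mathbb E\prod_{j=1}^N\phi(m_j+x_j)^{k_j}.$$

**Lemma 7.** *If $\Sigma$ is positive definite with positive entries, the functions $H_k$ are algebraically independent.*

The proof uses the rapid divergence of their Taylor series, following ideas of *Maillet, 1903* and *Bender, 1975*.

*Proof.* In the variables $X_j=e^{m_j}$, each $H_k$ is smooth on $[0,\infty)^N$. Its formal Taylor series at zero is

$$\hat H_k=\sum_{n\in\mathbb Z_{\ge0}^N}b_k(n)e^{q(n)}X^n,\qquad q(n)=\tfrac12n^\top\Sigma n .$$

Here $b_k(n)=0$ unless $n\ge0$ and $n$ has the same support as $k$, in which case

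$$b_k(n)=\prod_{j\in\operatorname{supp}k}(-1)^{n_j-k_j}\binom{n_j-1}{k_j-1}.$$

A relation among the functions would give one among these series. Suppose $P(\hat H)=0$, where $P\ne0$ has minimal degree $D$. Among the variables occurring in $P$, choose an index $k_0$ whose support $I$ is maximal under inclusion. Let $c_{k,\nu}$ be the coefficient of $X^\nu$ in $(\partial_kP)(\hat H)$. By minimality of $D$, some $c_{k_0,\nu_0}$ is non-zero.

Put $\kappa=\min_{i,j}\Sigma_{ij}$, write $|\cdot|_1$ for the sum of coordinates, and fix an integer

$$E>D|\nu_0|_1\max_{i,j}\Sigma_{ij}/\kappa.$$

The coefficient of $X^n$ in $P(\hat H)$ is a sum over splittings of $n$ into at most $D$ parts. Suppose the largest part is $n-\nu$. Since $q$ is superadditive, the exponential weight of the splitting is at most

$$e^{q(n-\nu)+q(\nu)}\le e^{q(n)-\kappa|n|_1|\nu|_1/D}.$$

The number of splittings and the factors $b_k$ grow only polynomially in $|n|_1$. For $|n|_1>2E$, collect the terms with $|\nu|_1\le E$ and divide by $e^{q(n)}$:

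$$
0=\sum_{|\nu|_1\le E}e^{q(\nu)-n^\top\Sigma\nu}\sum_kc_{k,\nu}b_k(n-\nu)+O\big(|n|_1^{C}e^{-\kappa E|n|_1/D}\big). \tag{9}
$$

Take $n=\nu_0+\tau\omega$, where $\omega$ is an integer vector that is positive on $I$ and zero elsewhere, and $\tau\to\infty$ through even integers. By maximality of $I$, the only contributions come from $k$ with support $I$ and from $\nu$ that agree with $\nu_0$ outside $I$.

Each inner sum is then a polynomial in $\tau\omega$. The one for $\nu_0$ is a non-zero polynomial, because the products of binomial coefficients are linearly independent. Choose $\omega$ outside finitely many algebraic hypersurfaces, so that this polynomial is not identically zero in $\tau$ and the contributing numbers $\omega^\top\Sigma\nu$ are distinct. The latter is possible because $\Sigma_{II}$ is invertible.

The sum in Equation 9 is now an exponential polynomial in $\tau$ with distinct real exponents. For large $\tau$, its modulus is at least $ce^{-\tau\omega^\top\Sigma\nu_0}$. By the choice of $E$, this exceeds the error term, a contradiction. ∎

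Given the drive, the probability of a spike pattern in one window of one trial is an affine function of the $H_k$, with coefficients independent of $\Sigma$. The law of the recording is therefore determined by the $G$-integrals of the monomials of degree at most $L$ in the $H_k$.

These monomials, including $1$, together with the functions $m_i$ and $m_im_j$ ($i\le j$), are linearly independent on the given cube. Indeed, a linear relation extends to $\mathbb R^N$ by analyticity. Its part in $m_i$ and $m_im_j$ is then bounded and hence zero, and Lemma 7 disposes of the rest.

The Gram matrix of this finite family on the cube is thus invertible. Its inverse remains bounded when $\Sigma$ is replaced by a nearby $\Sigma'$. Consequently, any sufficiently small change in the integrals of the family for $\Sigma'$ can be produced by adding to $G$ a uniformly small signed density on the cube, taken from the span of that family.

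Choose this change to restore the original integrals of all the monomials, to preserve the mean drive, and to give covariance $\Sigma_s'$. The required change tends to zero as $(\Sigma',\Sigma_s')\to(\Sigma,\mathrm{cov}(G))$. For small $\epsilon$, the resulting measure $G'$ is therefore non-negative, and it has total mass one. This proves Theorem 3. ∎
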